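\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\clust}{cluster}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
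\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{Prescribed Cluster Sets for\\ Variable-Smoothing Full-Splitting Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tao showed that the iterates of the smoothing-based full-splitting proximal
subgradient method (S-FSPS) of Bo\c{t}, Li, and Tao can cluster on a circle.
We ask which other cluster sets the same standing assumptions allow. The
feasible set is any compact convex set with nonempty interior, and the
smoothing schedule $\{\gamma_k\}$ is nonincreasing, vanishing, and
nonsummable. If $\sum_k\gamma_k^2=+\infty$, then every continuum in the
feasible set is the cluster set of some instance, from every starting point.
In particular, the iterates can be dense in the feasible set. A set is a
cluster set for some square-summable schedule if and only if it is a nowhere
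dense continuum in the feasible set. In dimension at least two, no single
square-summable schedule produces all of these. On convex composite
instances, every continuum occurs if $\sup_k k\gamma_k^2=+\infty$, and only
singletons occur otherwise. The examples use the operator $Ax=(x,0)$ and a
convex Lipschitz function built for the given continuum and schedule. This
function comes from an extension criterion that prescribes its Moreau
envelopes for all smoothing parameters in an interval at once.
\end{abstract}

\section{Introduction}\label{sec:intro}

The cluster set of a bounded sequence with vanishing steps is a
\emph{continuum}, that is, a nonempty compact connected set \cite{Ostrowski}.
A convergence theorem says that this continuum is a point. A counterexample
exhibits one other shape. This paper asks which shapes are possible for
variable smoothing, and how the answer depends on the smoothing schedule.

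Smoothing replaces a nonsmooth term by a differentiable approximation
\cite{Nesterov}. Variable-smoothing methods refine the approximation during
the iteration; see \cite{BotHendrich} for convex problems and
\cite{BohmWright} for weakly convex problems, where the parameter is of order
$k^{-1/3}$. Bo\c{t}, Li, and Tao \cite{BLT} proposed such a method, S-FSPS,
for minimizing $(g(Ax)+h(x))/f(Kx)$ over a compact convex set $\cS$. They
proved that it has a stationary cluster point. Tao \cite{Tao1} removed one
hypothesis from that theorem and constructed two instances, with a harmonic
schedule, whose cluster set is a circle.

Convergence has since been proved under additional hypotheses. Tao
\cite{Tao2} uses a lifted Kurdyka--\L ojasiewicz (KL) condition, which covers
definable data with $\gamma_k=(k+k_0)^{-\beta}$ and $1/2<\beta\le1$. Xu, Li,
and Pong \cite{XLP} treat a related variable-smoothing method under the KL
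property of the objective, for exponents in $(2/3,1)$. For convex problems,
the convergence results reviewed in \cite[Section~1.1]{Tao2} assume
square-summable smoothing parameters.

The examples of \cite{Tao1} are of the same kind as the classical spirals of
smooth gradient dynamics \cite{AMA}. Their moving coordinates satisfy
$p^{k+1}=p^k-\alpha_k\nabla\widetilde h(p^k)$, where
$\alpha_k\Lip(\nabla\widetilde h)<1$ and $\nabla\widetilde h$ vanishes on the
cluster set. Each step is then shorter than the distance to the cluster set,
so the orbit remains in one component of its complement. In the plane, this
mechanism cannot produce a disc, or even a circle together with a diameter.
Other nonconvergence phenomena, including nonconvergent central paths in
convex optimization, appear in \cite{BoltePauwels}.

Our orbits are driven by the smoothing error. The Moreau envelope
$g_\gamma(Ax)$ depends on values of $g$ outside the range of $A$, whereas the
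objective does not. We use those values to apply a prescribed force while
$\gamma$ lies in a prescribed interval. The force and the stepsize are both of
order $\gamma_k$, which explains the role of $\sum_k\gamma_k^2$.

\paragraph{Contributions}
Let $\cS\subseteq\R^n$ be compact and convex with nonempty interior, and
consider instances satisfying the standing assumptions of \cite{BLT,Tao1}.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.3em]
\item \textbf{Schedules that allow every continuum.}
For a given schedule, every continuum in $\cS$ is a cluster set if and only
if $\sum_k\gamma_k^2=+\infty$ (Theorem~\ref{thm:class}). The construction
works from every starting point. Its objective can be any positive convex
function with Lipschitz gradient whose minimizers over $\cS$ include the
continuum (Theorem~\ref{thm:basic}).

\item \textbf{Square-summable schedules.}
The sets that occur for some square-summable schedule are exactly the nowhere
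dense continua in $\cS$. For $n\ge2$, the schedule must be allowed to depend
on the continuum (Theorem~\ref{thm:class}).

\item \textbf{Convex composite optimization.}
Among instances with $f\equiv1$ and convex $h$, every continuum occurs if
$\sup_k k\gamma_k^2=+\infty$, and only singletons occur otherwise
(Theorem~\ref{thm:convex}). Thus a schedule of order $k^{-1/3}$ admits a
convex instance whose iterates are dense in $\cS$.
\end{enumerate}
The necessity statements in (i) and (ii) hold for all fractional instances.
The nonconvergent examples have $f\equiv1$ and the nonsurjective operator
$Ax=(x,0)$. Their function $g$ depends on the continuum and on the algorithmic
parameters, and it is not claimed to be definable.

\paragraph{Organization}
Section~\ref{sec:alg} states the method and a length estimate.
Section~\ref{sec:ext} proves the extension criterion.
Section~\ref{sec:examples} contains the two constructions and the matching
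obstructions. Section~\ref{sec:convex} treats convex instances, and
Section~\ref{sec:concl} records what remains open. Two technical proofs are
given in the appendices.

\section{S-FSPS and the Cluster-Set Question}\label{sec:alg}

Throughout, $\cS\subseteq\R^n$ is a fixed compact convex set with nonempty
interior, and $\chi>1$ is fixed. Norms are Euclidean or the induced operator
norms. We write $\Proj_{\cS}$ for the projection onto $\cS$, $N_{\cS}$ for its
normal cone, and $\clust(x^k)$ for the set of cluster points of $\{x^k\}$. The
letter $C$ denotes a positive constant that may change between occurrences.

For a proper lower semicontinuous convex function $g$ with conjugate $g^*$,
the Moreau envelope with parameter $\gamma>0$ is
\begin{equation}\label{eq:moreau}
g_\gamma(w):=\min_p\Big\{g(p)+\frac{\norm{p-w}^2}{2\gamma}\Big\}
=\sup_z\Big\{\ip zw-g^*(z)-\frac\gamma2\norm z^2\Big\}.
\end{equation}
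The minimizer is $\prox_{\gamma g}(w)$, and the gradient
$\nabla g_\gamma(w)=(w-\prox_{\gamma g}(w))/\gamma$ is $1/\gamma$-Lipschitz.
Put $g_0:=g$. The last expression in \eqref{eq:moreau} shows that
$g_\gamma(w)$ is jointly convex in $w$ and $\gamma\ge0$.

The problem is
\begin{equation}\label{eq:P}
\min_{x\in\cS}\ F(x):=\frac{g(Ax)+h(x)}{f(Kx)},
\end{equation}
and we write $F_\gamma(x):=(g_\gamma(Ax)+h(x))/f(Kx)$. An \emph{instance} is a
choice of data satisfying the following conditions, which are those of
\cite[Assumption~2.1]{Tao1}.

\begin{assumption}\label{ass}
The linear maps $A$ and $K$, from $\R^n$ to Euclidean spaces, are nonzero. The
functions $f$ and $g$ are proper, convex, and lower semicontinuous. The
gradient of $h$ exists and is Lipschitz on a neighborhood of $\cS$. In
addition:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $K(\cS)\subseteq\operatorname{int}(\dom f)$, and $f\circ K>0$ on $\cS$;
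\item $\inf_{\cS}(g\circ A+h)>0$;
\item for some $\ell>0$, the function $g$ has a subgradient of norm at most
$\ell$ at each point of $A(\cS)$.
\end{enumerate}
\end{assumption}

A \emph{schedule} is a positive nonincreasing sequence $\{\gamma_k\}_{k\ge0}$
with $\gamma_k\to0$ and $\sum_k\gamma_k=+\infty$. We state
\cite[Algorithm~4.1]{BLT} with its last two updates expressed through
\eqref{eq:moreau}.

\begin{algorithm}[S-FSPS]\label{alg}
Take a schedule and a positive upper bound $L_{\nabla h}$ for the Lipschitz
constant of $\nabla h$. Set
\[
\delta_k:=\chi\Big(L_{\nabla h}+\frac{\norm A^2}{\gamma_k}\Big),
\qquad \alpha_k:=\frac1{\delta_k}.
\]
Given $x^0\in\cS$, $z^0$, and $\theta_0>0$, for $k\ge0$ choose
$y^{k+1}\in\partial f(Kx^k)$ and compute
\begin{align*}
x^{k+1}&=\Proj_{\cS}\big(x^k-\alpha_k(A^*z^k+\nabla h(x^k)
          -\theta_kK^*y^{k+1})\big),\\
z^{k+1}&=\nabla g_{\gamma_k}(Ax^{k+1}),\qquad
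\theta_{k+1}=F_{\gamma_k}(x^{k+1}).
\end{align*}
\end{algorithm}

For $k\ge1$, step $k$ uses the envelope with parameter $\gamma_{k-1}$ and a
stepsize determined by $\gamma_k$. We use the following known facts.

\begin{lemma}[{\cite[Lemma~2.4 and Theorem~2.6]{Tao1}}]\label{lem:known}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item On $A(\cS)$, the function $g$ is $\ell$-Lipschitz, and for every
$\gamma>0$ one has $\norm{\nabla g_\gamma}\le\ell$ and
$0\le g-g_\gamma\le\gamma\ell^2/2$.
\item In every run of S-FSPS, $F$ is constant on $\clust(x^k)$. At least one
cluster point $\bar x$ is a limiting lifted stationary point, that is,
\[
0\in A^*\partial g(A\bar x)+\nabla h(\bar x)+N_{\cS}(\bar x)
-F(\bar x)K^*\partial f(K\bar x).
\]
\end{enumerate}
\end{lemma}

By Assumption~\ref{ass}(i), $\partial f$ is bounded on $K(\cS)$, and
$f\circ K$ is Lipschitz and bounded away from zero on $\cS$. Hence $F$ is
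Lipschitz on $\cS$, the sequences $\{y^k\}$, $\{z^k\}$, and $\{\theta_k\}$ are
bounded, and
\begin{equation}\label{eq:basic}
0\le F-F_\gamma\le C\gamma\ \text{ on }\cS,
\qquad \norm{x^{k+1}-x^k}\le C\gamma_k .
\end{equation}
In particular, $\clust(x^k)$ is always a continuum.

\begin{definition}
A schedule \emph{attains} a set $\cC\subseteq\cS$ if some run of S-FSPS with
that schedule, on some instance, satisfies $\clust(x^k)=\cC$.
\end{definition}

Every schedule attains every singleton: take $g\equiv0$, $h\equiv1$,
$f\equiv1$, and $z^0=0$. The question is which other continua are attained.
Our obstructions for general instances come from the next estimate, proved in
Appendix~\ref{app:length}.

\begin{lemma}\label{lem:length}
For every run of S-FSPS there are $C>0$ and $k_*\ge1$ such that, whenever
$k_*\le a<b$,
\[
\Big(\sum_{k=a}^{b-1}\norm{x^{k+1}-x^k}\Big)^2
\le C\Big(1+\frac{\max_{a\le j,k\le b}|F(x^j)-F(x^k)|}{\gamma_{b-1}}\Big)
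\sum_{k=a}^{b-1}\gamma_{k-1}^2 .
\]
\end{lemma}

\section{Moreau Extension Criterion}\label{sec:ext}

In \cite{Tao1}, a Whitney extension supplies a function $h$ with prescribed
gradients. Here we need a single function $g$ whose envelopes have prescribed
gradients for many values of $\gamma$. The first lemma is the standard convex
interpolation condition (see \cite{THG}), written at the proximal points.

\begin{lemma}\label{lem:interp}
Let $(w_i,\mu_i,a_i,z_i)_{i\in I}$ be a nonempty family in
$\R^d\times(0,\infty)\times\R\times\R^d$ with $\sup_i\norm{z_i}<+\infty$.
Suppose that, for all $i,j\in I$,
\begin{equation}\label{eq:interp}
a_i-a_j-\ip{z_j}{w_i-w_j}+\frac{\mu_i-\mu_j}{2}\norm{z_j}^2
\ge\frac{\mu_i}{2}\norm{z_i-z_j}^2 .
\end{equation}
Then there is a convex Lipschitz function $g:\R^d\to\R$ with
$g_{\mu_i}(w_i)=a_i$ and $\nabla g_{\mu_i}(w_i)=z_i$ for all $i\in I$.
\end{lemma}

\begin{proof}
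Put $p_i:=w_i-\mu_iz_i$ and $b_i:=a_i-\mu_i\norm{z_i}^2/2$. Expanding the
square shows that \eqref{eq:interp} is equivalent to
$b_i\ge b_j+\ip{z_j}{p_i-p_j}$. Therefore
\[
g(p):=\sup_{j\in I}\{b_j+\ip{z_j}{p-p_j}\}
\]
satisfies $g(p_i)=b_i$ and $z_i\in\partial g(p_i)$. Since the slopes are
bounded, $g$ is finite and Lipschitz. The inclusion gives
$p_i=\prox_{\mu_ig}(w_i)$, and both identities follow.
\end{proof}

Fix $\gamma_0>0$ and define
\[
Q:=\{x:\dist(x,\cS)\le\gamma_0\},\qquad
\Omega:=Q\times(0,2\gamma_0],\qquad
\eps_0:=\frac{1}{8(2+2\gamma_0+\max_{x\in Q}\norm x)}.
\]
For a function of $(x,\gamma)$, the symbols $\nabla$ and $\nabla^2$ refer to
all $n+1$ variables.

\begin{definition}\label{def:block}
A function $u\in C^2(\R^n\times(0,\infty))$ is a \emph{block of size $\eps$}
if there is a continuous $\omega:(0,2\gamma_0]\to[0,\infty)$ with
$\int_0^{2\gamma_0}\omega\le\eps$ such that, on $\Omega$,
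\[
\norm{\nabla u}\le\eps,\qquad
\gamma\norm{\nabla^2u}\le\eps,\qquad
\gamma\omega(\gamma)\le\eps,\qquad
\nabla^2u+\diag(\eps I_n,\omega(\gamma))\succeq0 .
\]
It is a \emph{convex block} if these conditions hold with
$\diag(0,\omega(\gamma))$ in the last inequality.
\end{definition}

A locally finite sum of blocks of summable sizes $\eps_m$ is a block of size
$\sum_m\eps_m$, and it is a convex block if every summand is. Indeed, the
functions $\omega_m$ can be added, and their sum converges locally uniformly
because $\omega_m(\gamma)\le\eps_m/\gamma$. For any block, the limit
$u_0(x):=\lim_{\gamma\downarrow0}u(x,\gamma)$ exists on $Q$ and is Lipschitz.

\begin{theorem}[Extension criterion]\label{thm:ext}
Let $u$ be a block of size $\eps_0$. Let $H:\R^n\to\R$ have a Lipschitz
gradient, and suppose that $H+u_0>0$ on $\cS$. Then there is an instance with
$f\equiv1$, $K=I_n$, $Ax=(x,0)\in\R^{n+1}$, and globally Lipschitz $g$, whose
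objective on $\cS$ is $F=H+u_0$. It admits the bound
$L_{\nabla h}:=\Lip(\nabla H)+1$. For every schedule with first term
$\gamma_0$, every run satisfies
\begin{equation}\label{eq:dyn}
x^{k+1}=\Proj_{\cS}\big(x^k-\alpha_k\nabla H(x^k)
-\alpha_k\nabla_xu(x^k,\gamma_{k-1})\big),\qquad k\ge1 .
\end{equation}
If $u$ is a convex block, one can take $h=H$.
\end{theorem}

\begin{proof}
Let $\lambda:=0$ for a convex block and $\lambda:=\eps_0$ otherwise. Define
\[
U(x,\gamma):=u(x,\gamma)+\frac\lambda2\norm x^2
+\int_0^\gamma\!\!\int_0^s\omega(r)\,dr\,ds .
\]
By Definition~\ref{def:block} and the choice of $\eps_0$, the function $U$ is
convex on $\Omega$, with $\norm{\nabla U}\le1/8$ and
$\gamma\norm{\nabla^2U}\le1/8$. To each
$\xi=(x,\gamma)\in\cS\times(0,\gamma_0]$ assign the data
\[
w:=(x,0),\quad \mu:=\gamma,\quad a:=U(\xi)-\frac\gamma2,\quad
z:=\Big(\nabla_xU(\xi),\sqrt{1-2\partial_\gamma U(\xi)
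-\norm{\nabla_xU(\xi)}^2}\Big).
\]
Then $\norm z^2/2=1/2-\partial_\gamma U(\xi)$, so the vectors $z$ are bounded.

We check \eqref{eq:interp} for two such points $\xi_i,\xi_j$. Its left-hand
side equals $D(\xi_i)$, where
\[
D(\xi):=U(\xi)-U(\xi_j)-\ip{\nabla U(\xi_j)}{\xi-\xi_j}\ge0
\qquad(\xi\in\Omega).
\]
Put $\Delta:=\nabla D(\xi_i)=\nabla U(\xi_i)-\nabla U(\xi_j)$, so that
$\norm\Delta\le1/4$. The segment from $\xi_i$ to $\xi_i-2\mu_i\Delta$ has
length at most $\mu_i/2$. It therefore lies in $\Omega$, and
$\norm{\nabla^2U}\le1/(4\mu_i)$ along it. Taylor's formula gives
\[
0\le D(\xi_i-2\mu_i\Delta)
\le D(\xi_i)-2\mu_i\norm\Delta^2+\frac{\mu_i}{2}\norm\Delta^2 .
\]
Thus $D(\xi_i)\ge\frac32\mu_i\norm\Delta^2$. On the ball of radius $1/8$ about
the origin, the map $(\zeta,r)\mapsto(1-2r-\norm\zeta^2)^{1/2}$ has squared
gradient norm
\[
\frac{1+\norm\zeta^2}{1-2r-\norm\zeta^2}\le\frac{65}{47}<2 .
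\]
Hence $\norm{z_i-z_j}^2\le3\norm\Delta^2$, and \eqref{eq:interp} holds.

Lemma~\ref{lem:interp} yields a convex Lipschitz function $g$ such that, on
$\cS\times(0,\gamma_0]$,
\[
g_\gamma(Ax)=U(x,\gamma)-\frac\gamma2,\qquad
A^*\nabla g_\gamma(Ax)=\nabla_xu(x,\gamma)+\lambda x .
\]
Letting $\gamma\downarrow0$ gives $g(Ax)=u_0(x)+\lambda\norm x^2/2$. Set
$h:=H-\lambda\norm{\cdot}^2/2$. Then $F=H+u_0$, Assumption~\ref{ass} holds,
and $\Lip(\nabla h)\le\Lip(\nabla H)+1$. Finally $y^{k+1}=0$, so the primal
update is \eqref{eq:dyn}.
\end{proof}

To confine a force to an interval of smoothing parameters, fix a smooth
function $\kappa:\R\to[0,1]$ with $\kappa=0$ on $(-\infty,1/2]$ and $\kappa=1$
on $[1,\infty)$. For $0<b\le t$, define
\[
\psi_{b,t}(\gamma):=\gamma\,\kappa(\gamma/b)^2\kappa(t/\gamma)^2,\qquad
\nu_{b,t}(\gamma):=\frac{b}{(b+\gamma)^2}+\frac{t}{(t+\gamma)^2}.
\]
Then $0\le\psi_{b,t}(\gamma)\le\gamma$, with $\psi_{b,t}(\gamma)=\gamma$ on
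$[b,t]$ and $\psi_{b,t}=0$ outside $(b/2,2t)$.

\begin{lemma}\label{lem:window}
The functions $\psi=\psi_{b,t}$ and $\nu=\nu_{b,t}$ satisfy
\[
\int_0^\infty\nu=2,\qquad \gamma\nu\le\frac12,\qquad
\nu\ge\frac1{9t}\ \text{ on }(0,2t],
\]
and, with $C$ depending only on $\kappa$,
\[
(\psi')^2\le C\psi/\gamma\le C,\qquad |\psi''|\le C\nu .
\]
\end{lemma}

\begin{proof}
The first line is a direct calculation. Write $\psi=\gamma V^2$ with
$V(\gamma):=\kappa(\gamma/b)\kappa(t/\gamma)$. The derivatives of $V$ vanish
outside $J:=[b/2,b]\cup[t,2t]$, and $\gamma|V'|+\gamma^2|V''|\le C$. Thus
$|\psi'|\le CV$, while $\psi''$ vanishes outside $J$ and is bounded by
$C/\gamma$ in absolute value on $J$. Since $\gamma\nu\ge2/9$ on $J$, the second
line follows.
\end{proof}

\section{Counterexamples with Prescribed Cluster Sets}\label{sec:examples}

Both constructions use the following fact. Every continuum $\cC$ contains a
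sequence $\{c_m\}_{m\ge0}$ such that
\begin{equation}\label{eq:chain}
\norm{c_{m+1}-c_m}\to0,\qquad \clust(c_m)=\cC .
\end{equation}
Indeed, by connectedness any two points of $\cC$ are joined by a finite chain
in $\cC$ with steps at most $1/j$. For $j=1,2,\dots$, continue the sequence by
such chains until it has visited every point of a finite $1/j$-net of $\cC$.

\subsection{Basic Construction}

A Tikhonov term that vanishes slowly enough selects a particular minimizer of
a convex function; see \cite{AttouchCominetti}. We place infinitely many such
terms, centered at the points $c_m$, in the Moreau envelopes of one function.

\begin{theorem}\label{thm:basic}
Let $\{\gamma_k\}$ be a schedule with $\sum_k\gamma_k^2=+\infty$. Let
$H:\R^n\to\R$ be convex, with Lipschitz gradient, and positive on $\cS$. Let
$\cC\subseteq\argmin_{\cS}H$ be a continuum. Then there is an instance with
$f\equiv1$, $Ax=(x,0)$, globally Lipschitz $g$, and $F=H$ on $\cS$, for which
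S-FSPS with $L_{\nabla h}=\Lip(\nabla H)+1$ satisfies
\[
\clust(x^k)=\cC
\]
from every initialization. With $H\equiv1$, this applies to every continuum
$\cC\subseteq\cS$, including $\cS$ itself.
\end{theorem}

\begin{proof}
\textbf{Step 1: a quadratic block.}
Let $c\in\cS$, $\eta>0$, and $0<b\le t\le\gamma_0$. Write $\psi=\psi_{b,t}$ and
$\nu=\nu_{b,t}$, and consider
\begin{equation}\label{eq:quad}
u(x,\gamma):=\frac\eta2\,\psi(\gamma)\norm{x-c}^2 .
\end{equation}
Its Hessian is
\[
\nabla^2u=\eta\begin{pmatrix}\psi I_n&\psi'\,(x-c)\\
\psi'\,(x-c)^\top&\frac12\psi''\norm{x-c}^2\end{pmatrix}.
\]
Lemma~\ref{lem:window} gives
$\norm{\nabla u}+\gamma\norm{\nabla^2u}\le C\eta$ on $\Omega$. By the Schur
complement criterion, $\nabla^2u+\diag(\lambda I_n,\omega)\succeq0$ on $\Omega$
whenever $\lambda\ge0$ and
\begin{equation}\label{eq:schur}
\omega\ge(\diam Q)^2\Big(\eta|\psi''|
+\frac{\eta^2(\psi')^2}{\eta\psi+\lambda}\Big).
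\end{equation}
If the denominator vanishes, then $\psi'=0$ and the quotient is read as zero.

For $\lambda=\eta$, the quotient is at most $C\eta$ and vanishes for
$\gamma\ge2t$. Since $\nu\ge1/(9\gamma_0)$ on $(0,2t]$, condition
\eqref{eq:schur} holds with $\omega=C\eta\nu$. Consequently, \eqref{eq:quad} is
a block of size $C_1\eta$, where $C_1\ge\max\{1,\gamma_0\}$ is independent of
$c$, $\eta$, $b$, and $t$.

\medskip\noindent
\textbf{Step 2: the intervals.}
Put $\eta_m:=2^{-m}\eps_0/C_1$ for $m\ge1$. Since $\norm A=1$, the stepsizes
are already determined, and
\begin{equation}\label{eq:alpha}
\frac{\gamma_k}{\chi(1+L_{\nabla h}\gamma_0)}\le\alpha_k\le\frac1{L_{\nabla h}} .
\end{equation}
Hence $\sum_{k\ge1}\alpha_k\gamma_{k-1}=+\infty$. We may therefore choose
$t_1\le\gamma_0/2$, and then successively $b_m\in(0,t_m]$ and
$t_{m+1}\in(0,b_m/4]$, such that
\begin{equation}\label{eq:long}
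\eta_m\sum_{k\ge1:\ b_m\le\gamma_{k-1}\le t_m}\alpha_k\gamma_{k-1}\ge m .
\end{equation}
The intervals $(b_m/2,2t_m)$ are pairwise disjoint and accumulate only at
zero. With $\{c_m\}$ as in \eqref{eq:chain}, the function
\[
u(x,\gamma):=\sum_{m\ge1}\frac{\eta_m}{2}\,\psi_{b_m,t_m}(\gamma)\norm{x-c_m}^2
\]
is a block of size $\eps_0$ with $u_0=0$. Theorem~\ref{thm:ext} provides an
instance with $F=H$.

\medskip\noindent
\textbf{Step 3: the orbit.}
The sets $I_m:=\{k\ge1:2t_{m+1}<\gamma_{k-1}\le2t_m\}$ are consecutive
nonempty finite intervals of integers, and they cover all large $k$. For
$k\in I_m$, put $w_k:=\eta_m\psi_{b_m,t_m}(\gamma_{k-1})\in[0,1]$. By
\eqref{eq:dyn}, step $k$ is a projected gradient step for
$H+\frac{w_k}2\norm{\cdot-c_m}^2$. This function is $w_k$-strongly convex, its
gradient is $L_{\nabla h}$-Lipschitz, and $c_m$ minimizes it over $\cS$. As
$\alpha_k\le1/L_{\nabla h}$, it follows that
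\[
\norm{x^{k+1}-c_m}\le(1-\alpha_kw_k)\norm{x^k-c_m}\qquad(k\in I_m).
\]
By \eqref{eq:long}, the iterate produced by the last step of $I_m$ lies within
$e^{-m}\diam\cS$ of $c_m$. The distance to $c_{m+1}$ does not increase during
$I_{m+1}$, so
\[
\max_{k\in I_{m+1}}\norm{x^k-c_{m+1}}
\le e^{-m}\diam\cS+\norm{c_{m+1}-c_m}\longrightarrow0 .
\]
Thus $\clust(x^k)=\clust(c_m)=\cC$.
\end{proof}

\subsection{Square-Summable Construction}

If $\sum_k\gamma_k^2<+\infty$, a force of order $\gamma_k$ moves the iterate
only a finite distance. We obtain a larger force from a sawtooth potential of
small height and steep slope. Its rising parts meet the path in small balls
disjoint from $\cC$. In each ball we add a small bump to the objective. The
iterate passes the top of the bump while the smoothing parameter is relatively
large. We then lower the parameter, and the bump pushes the iterate over the
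rising part of the tooth.

In this subsection $\gamma_0=1$, $H\equiv1$, and $L_{\nabla h}=1$. The
stepsizes are then $\alpha_k=\alpha(\gamma_k)$, where
$\alpha(\gamma):=\gamma/(\chi(1+\gamma))$. The next lemma describes the
traversal of one segment; its proof is in Appendix~\ref{app:sweep}.

\begin{lemma}\label{lem:sweep}
Let $p\ne q$ be points of $\cS$, and let $Z\subseteq\R^n$ be a closed set such
that $[p,q]\setminus Z$ is dense in $[p,q]$. Let $\eps,\mu_0\in(0,1]$. Then
there are numbers $\mu_0>\mu_1\ge\dots\ge\mu_N>0$, a smooth function $P\ge0$
vanishing near $Z$, and a block $u$ of size $\eps$ such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\sum_{i=1}^N\mu_i^2\le\eps$;
\item $u(\cdot,\gamma)=0$ for $\gamma\ge\mu_0$, and $u(\cdot,\gamma)=P$ for
$\gamma\le\mu_N$;
\item the points defined by $\xi^1:=p$ and
\[
\xi^{i+1}:=\xi^i-\alpha(\mu_i)\nabla_xu(\xi^i,\mu_{i-1}),\qquad 1\le i\le N,
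\]
lie in $[p,q]$, and $\xi^{N+1}=q$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:square}
Every nowhere dense continuum $\cC\subseteq\cS$ is attained by some schedule
with $\sum_k\gamma_k^2<+\infty$. The instance can be chosen with $f\equiv1$,
$Ax=(x,0)$, globally Lipschitz $g$, and $\cC\subseteq\argmin_{\cS}F$.
\end{theorem}

\begin{proof}
Singletons were treated in Section~\ref{sec:alg}, so assume that $\cC$ has
more than one point. Then $n\ge2$.

\medskip\noindent
\textbf{Step 1: a polygonal path.}
Let $\{c_m\}$ satisfy \eqref{eq:chain}, and put $q_0:=c_0$. For $m\ge1$, choose
$q_m\in\operatorname{int}\cS$ with $\norm{q_m-c_m}<1/m$ such that:
\begin{itemize}
\item $q_m$ differs from all earlier vertices and lies on no line through two
of them;
\item $q_{m-1}+r(q_m-q_{m-1})\notin\cC$ for every rational $r\in(0,1]$.
\end{itemize}
These conditions remove countably many nowhere dense sets from a nonempty open
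set, so Baire's theorem permits the choice. Define
\[
Z_m:=\cC\cup\bigcup_{j>m}[q_{j-1},q_j].
\]
The set $Z_m$ is closed, because the segments accumulate only on $\cC$. The
complement of $\cC$ is relatively open and dense in $[q_{m-1},q_m]$, and each
later segment meets $[q_{m-1},q_m]$ in at most one point. Hence
$[q_{m-1},q_m]\setminus Z_m$ is dense in $[q_{m-1},q_m]$.

\medskip\noindent
\textbf{Step 2: the schedule and the instance.}
Put $\sigma_0:=1$. For $m=1,2,\dots$, apply Lemma~\ref{lem:sweep} to
$[q_{m-1},q_m]$ and $Z_m$, with $\eps=2^{-m}\eps_0$ and $\mu_0=\sigma_{m-1}$.
Denote the resulting block by $u_m$, the function $P$ by $P_m$, and the last
number $\mu_N$ by $\sigma_m$. Let $\{\gamma_k\}$ consist of $\gamma_0=1$
followed by the lists $\mu_1,\dots,\mu_N$ of these applications, in order.
This sequence is nonincreasing, and $\sum_k\gamma_k^2\le1+\eps_0$.

By Lemma~\ref{lem:sweep}(ii), the sum $u:=\sum_{m\ge1}u_m$ is locally finite,
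so it is a block of size $\eps_0$. Moreover,
$u(\cdot,\sigma_m)=P_1+\dots+P_m$. The limit $u_0$ is therefore nonnegative and
vanishes on $\cC$. Theorem~\ref{thm:ext} gives an instance with $F=1+u_0$, and
every point of $\cC$ minimizes $F$. Identity \eqref{eq:dyn} uses only
$\gamma_k\in(0,\gamma_0]$, so we may apply it before checking nonsummability.

\medskip\noindent
\textbf{Step 3: the orbit.}
Take $x^0=q_0$ and $z^0=(-\nabla h(q_0),0)$, so that $x^1=q_0$. The steps
belonging to the $m$th list use envelope parameters in
$[\sigma_m,\sigma_{m-1}]$. For these parameters, $u_j=0$ if $j>m$. If $j<m$,
then $u_j=P_j$, which vanishes near $[q_{m-1},q_m]\subseteq Z_j$. By induction,
\eqref{eq:dyn} reproduces the points in Lemma~\ref{lem:sweep}(iii): the
iterates traverse the segments in order and visit every vertex. The lengths of
the segments tend to zero, so $\clust(x^k)=\clust(q_m)=\cC$.

Finally, $\{x^k\}$ does not converge, while \eqref{eq:dyn} gives
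$\norm{x^{k+1}-x^k}\le\eps_0\gamma_k$. Hence $\sum_k\gamma_k=+\infty$, and
$\{\gamma_k\}$ is a schedule.
\end{proof}

\subsection{Sharpness of the Constructions}

\begin{proposition}\label{prop:obstruction}
Let $\{\gamma_k\}$ be a schedule with $\sum_k\gamma_k^2<+\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every set attained by $\{\gamma_k\}$ is nowhere dense.
\item If $n\ge2$, some nowhere dense continuum in $\cS$ is not attained by
$\{\gamma_k\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose that the cluster set of a run contains a closed ball $B$ of radius
$r>0$. By Lemma~\ref{lem:known}(ii), $F$ is constant on $B$. There are
arbitrarily large indices $a$ for which $x^a$ lies within $r/2$ of the center.
If $x^a,\dots,x^b\in B$, then Lemma~\ref{lem:length} and \eqref{eq:basic} give
\[
\sum_{k=a}^{b}\norm{x^{k+1}-x^k}
\le C\Big(\sum_{k\ge a-1}\gamma_k^2\Big)^{1/2}.
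\]
For large $a$, the right-hand side is less than $r/2$, so $x^{b+1}\in B$. By
induction, the orbit stays in $B$ and has finite length. It thus converges,
which is a contradiction. A closed set containing no ball is nowhere dense.

\medskip\noindent
(ii) Let $\pi(x):=x_1$, write $\pi(\cS)=[\pi_-,\pi_+]$, and choose
$p_\pm\in\cS$ with $\pi(p_\pm)=\pi_\pm$. Choose indices $1\le k_1<k_2<\cdots$
such that
\[
\sum_{k\ge k_i-1}\gamma_k^2\le4^{-i}.
\]
Take open intervals $G_1,G_2,\dots$ with pairwise disjoint closures in
$(\pi_-,\pi_+)$ and with dense union, such that
\[
|G_i|\le\gamma_{k_i},\qquad \sum_i|G_i|<\pi_+-\pi_- .
\]
Here $|\cdot|$ is Lebesgue measure. For example, enumerate the rationals of
$(\pi_-,\pi_+)$ and center a sufficiently short $G_i$ at the first one outside
the earlier closures. The compact set
$T:=[\pi_-,\pi_+]\setminus\bigcup_iG_i$ is nowhere dense and has positive
measure. Define
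\[
\cC:=\{x\in\cS:\pi(x)\in T\}\cup[p_-,p_+].
\]
This set is compact, and it is nowhere dense because $n\ge2$. It is connected
because every slice $\cS\cap\pi^{-1}(s)$, $s\in T$, is convex and meets
$[p_-,p_+]$.

Suppose that $\cC$ is the cluster set of a run, and let $\bar\theta$ be the
value of $F$ on $\cC$. If $x\in\cS$ and $\pi(x)\in G_j$, move from $x$ toward
whichever of $p_\pm$ is farther away in the first coordinate. The first
coordinate reaches an endpoint of $G_j$ within distance
$2|G_j|\diam\cS/(\pi_+-\pi_-)$, and the point reached lies in $\cC$. Since $F$
is Lipschitz,
\[
|F(x)-\bar\theta|\le C\gamma_{k_{i+1}}
\qquad\text{if }x\in\cS\text{ and }\pi(x)\notin G_1\cup\dots\cup G_i .
\]

Fix a large $i$. Consider consecutive iterates with indices in
$[k_i,k_{i+1}]$ whose first coordinates avoid $G_1,\dots,G_i$. By
Lemma~\ref{lem:length}, the path through them has length at most $C2^{-i}$. By
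\eqref{eq:basic}, each single step in this index range also has length at most
$C2^{-i}$.

Now let $k_i\le k<k'\le k_{i+1}$. Removing $G_1,\dots,G_i$ from the interval
between $\pi(x^k)$ and $\pi(x^{k'})$ leaves at most $i+1$ intervals. The
sequence crosses each of them using at most one entering step, one string of
iterates of the kind just considered, and one leaving step. Each therefore has
length at most $C2^{-i}$. With $\Lambda(x):=|T\cap(-\infty,\pi(x)]|$, we obtain
\[
|\Lambda(x^{k'})-\Lambda(x^k)|\le C(i+1)2^{-i}.
\]
These bounds are summable in $i$, so $\Lambda(x^k)$ converges. But $\Lambda$ is
continuous and takes the distinct values $0$ and $|T|$ at the cluster points
$p_-$ and $p_+$. This is a contradiction.
\end{proof}

\begin{theorem}[Classification]\label{thm:class}
For a schedule $\{\gamma_k\}$, the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sum_k\gamma_k^2=+\infty$;
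\item the attained sets are exactly the continua in $\cS$;
\item some attained set has nonempty interior.
\end{enumerate}
If $n\ge2$, they are also equivalent to:
\begin{enumerate}[label=\textup{(\alph*)},start=4]
\item every nowhere dense continuum in $\cS$ is attained.
\end{enumerate}
For every $n$, a subset of $\cS$ is attained by at least one square-summable
schedule if and only if it is a nowhere dense continuum.
\end{theorem}

\begin{proof}
Attained sets are continua by \eqref{eq:basic}. Hence
Theorem~\ref{thm:basic} shows that (a) implies (b), and (b) implies both (c)
and (d). Proposition~\ref{prop:obstruction} gives the implications back to
(a). The last assertion combines Theorem~\ref{thm:square} with
Proposition~\ref{prop:obstruction}(i).
\end{proof}

\section{Convex Composite Optimization Specialization}\label{sec:convex}

Call an instance \emph{convex} if $f\equiv1$ and $h$ is convex on $\cS$. The
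objective in Theorem~\ref{thm:basic} is convex, but its smooth part $h$ need
not be. Requiring a convex $h$ changes the threshold.

\begin{theorem}\label{thm:convex}
Let $\{\gamma_k\}$ be a schedule.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\sup_kk\gamma_k^2=+\infty$, then Theorem~\ref{thm:basic} holds with
$h=H$ and $g\circ A=0$ on $\cS$. In particular, every continuum in $\cS$ is
the cluster set of a convex instance, from every initialization.
\item If $\sup_kk\gamma_k^2<+\infty$, then on every convex instance, every
primal sequence of S-FSPS converges to a minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $b=t/2$ in \eqref{eq:quad} and $\lambda=0$ in \eqref{eq:schur}. By
Lemma~\ref{lem:window}, the quotient in \eqref{eq:schur} is at most
$C\eta/\gamma$. It vanishes outside $(t/4,2t)$, and on that interval
$1/\gamma\le36\nu$. After enlarging $C_1$, the function \eqref{eq:quad} is
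therefore a convex block of size $C_1\eta$. It remains to obtain
\eqref{eq:long} with $b_m=t_m/2$.

Let $N(t):=\#\{k:t/2<\gamma_k\le t\}$. If $t^2N(t)$ were bounded for small
$t$, summing over dyadic intervals would give
$\#\{j:\gamma_j>s\}\le C(1+s^{-2})$. Taking $s=\gamma_k/2$ would then bound
$k\gamma_k^2$. Hence $\limsup_{t\downarrow0}t^2N(t)=+\infty$. At least
$N(t)-1$ indices $k\ge1$ have both $\gamma_{k-1}$ and $\gamma_k$ in
$(t/2,t]$, so \eqref{eq:alpha} yields
\[
\sum_{k\ge1:\ t/2\le\gamma_{k-1}\le t}\alpha_k\gamma_{k-1}
\ge\frac{(N(t)-1)t^2}{4\chi(1+L_{\nabla h}\gamma_0)} .
\]
Thus, for each $m$, condition \eqref{eq:long} holds with $b_m=t_m/2$ for
arbitrarily small $t_m$. The rest of the proof of Theorem~\ref{thm:basic} is
unchanged, and Theorem~\ref{thm:ext} now gives $h=H$.

\medskip\noindent
(ii) For $k\ge1$, put $\mu_k:=\gamma_{k-1}$ and
$a_k:=F_{\mu_k}(x^{k+1})-F^*$, where $F^*:=\min_{\cS}F$. A stationary point of
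a convex instance is a minimizer. By Lemma~\ref{lem:known}, all cluster points
are therefore minimizers, $a_k\to0$, and $a_k\ge-\ell^2\mu_k/2$.

The function $F_{\mu_k}$ is convex on $\cS$ and has a $\delta_k$-Lipschitz
gradient there. The standard projected gradient inequality
\cite[Lemma~2.3]{BeckTeboulle} gives
\begin{equation}\label{eq:pg}
\norm{x^{k+1}-y}^2\le\norm{x^k-y}^2+2\alpha_k\big(F_{\mu_k}(y)-F^*-a_k\big)
\qquad(y\in\cS).
\end{equation}
Taking $y=x^k$ shows that $a_k\le a_{k-1}$ whenever $\mu_k=\mu_{k-1}$.

\medskip\noindent
\textbf{Step 1: a convex envelope.}
The set $\Pi:=\{(\mu_k,a_k):k\ge1\}\cup\{(0,0)\}$ is compact. Define
\[
\varphi(\mu):=\min\{a:(\mu,a)\in\conv\Pi\},\qquad 0\le\mu\le\mu_1 .
\]
This function is convex and continuous, with $\varphi(0)=0$ and
$\varphi(\mu)\ge-\ell^2\mu/2$. Call $i$ a \emph{contact index} if
$a_i=\varphi(\mu_i)$ and $\mu_{i+1}<\mu_i$. The last index $i_0$ with
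$\mu_{i_0}=\mu_1$ is a contact index.

Extreme points of $\conv\Pi$ belong to $\Pi$, and $a_k$ does not increase
while $\mu_k$ is constant. Every extreme point on the graph of $\varphi$, other
than the origin, therefore equals $(\mu_i,a_i)$ for a contact index $i$. For
$k>i_0$, let $i(k)$ be the largest contact index less than $k$. Then
$\mu_k<\mu_{i(k)}$, and $\varphi$ is affine on $[\mu_k,\mu_{i(k)}]$. Its slope
there is the right derivative $\varphi'_+(\mu_k)$.

The Stieltjes measure $d\varphi'_+$ has finite mass on $(0,\mu_1)$, since
$\varphi'_+(0)\ge-\ell^2/2$ and $\varphi$ is affine near $\mu_1$. For $k>i_0$,
set
\[
d_k:=\mu_k\varphi'_+(\mu_k)-\varphi(\mu_k)
=\int_{(0,\mu_k]}s\,d\varphi'_+(s)\ge0 .
\]
By hypothesis, $\mu_k\le B/\sqrt k$ for some $B>0$. Thus $\mu_k\ge s$ implies
$k\le B^2/s^2$, and $\sum_{k:\mu_k\ge s}\mu_k\le2B^2/s$. Since
$\alpha_k\le\mu_k/\norm A^2$, Tonelli's theorem gives
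\begin{equation}\label{eq:sumd}
\sum_{k>i_0}\alpha_kd_k
\le\frac{2B^2}{\norm A^2}\int_{(0,\mu_1)}d\varphi'_+<+\infty .
\end{equation}

\medskip\noindent
\textbf{Step 2: a corrected Fej\'er inequality.}
Fix a minimizer $x^*$ and an index $k>i_0$. Put $i:=i(k)$,
$r:=\mu_k/\mu_i\in(0,1)$, and $y:=(1-r)x^*+rx^{i+1}$. Joint convexity of
$F_\gamma(x)$ gives $F_{\mu_k}(y)-F^*\le ra_i$. Therefore
\[
F_{\mu_k}(y)-F^*-a_k\le r\varphi(\mu_i)-\varphi(\mu_k)=(1-r)d_k .
\]
Insert this in \eqref{eq:pg}, use the identity
\[
\norm{x-y}^2=(1-r)\norm{x-x^*}^2+r\norm{x-x^{i+1}}^2
-r(1-r)\norm{x^{i+1}-x^*}^2,
\]
and divide by $1-r$. With $\beta_k:=\mu_k/(\mu_{i(k)}-\mu_k)$, the result is
\[
\norm{x^{k+1}-x^*}^2+\beta_k\norm{x^{k+1}-x^{i+1}}^2
\le\norm{x^k-x^*}^2+\beta_k\norm{x^k-x^{i+1}}^2+2\alpha_kd_k .
\]
Define $R_{i_0+1}:=0$ and $R_{k+1}:=\beta_k\norm{x^{k+1}-x^{i(k)+1}}^2$. If
$i(k)=k-1$, the middle term on the right vanishes. Otherwise $i(k)=i(k-1)$ and
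$\beta_k\le\beta_{k-1}$, so that term is at most $R_k$. In both cases,
\[
\norm{x^{k+1}-x^*}^2+R_{k+1}\le\norm{x^k-x^*}^2+R_k+2\alpha_kd_k .
\]
By \eqref{eq:sumd}, the sequence $\norm{x^k-x^*}^2+R_k$ converges.

\medskip\noindent
\textbf{Step 3: uniqueness of the cluster point.}
We finish with Opial's argument \cite{Opial}. The numbers $R_k$ do not depend
on $x^*$. For any two cluster points $p$ and $q$, the sequence
$\norm{x^k-p}^2-\norm{x^k-q}^2$ therefore converges. Its limit equals both
$\norm{p-q}^2$ and $-\norm{p-q}^2$, so $p=q$.
\end{proof}

\begin{remark}
For $\gamma_k=(k+1)^{-\beta}$ and $n\ge2$, Theorems~\ref{thm:class}
and~\ref{thm:convex} give the following cluster sets.
\begin{center}
\upshape
\begin{tabular}{lll}
\hline
Exponent & All instances & Convex instances\\
\hline
$0<\beta<1/2$ & all continua & all continua\\
$\beta=1/2$ & all continua & singletons\\
$1/2<\beta\le1$ & some, but not all, nowhere dense continua & singletons\\
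\hline
\end{tabular}
\end{center}
\end{remark}

\section{Conclusion}\label{sec:concl}

On a feasible set with nonempty interior, the circle of \cite{Tao1} can be
replaced by an arbitrary continuum exactly when the schedule is not square
summable. Square-summable schedules, taken together, allow exactly the nowhere
dense continua. For convex instances the description is complete for each
schedule, and the dividing condition is $\gamma_k=O(k^{-1/2})$.

We have not described the sets attained on general instances by one fixed
square-summable schedule, such as the harmonic schedule. We also leave open
the classification when $A$ must be surjective or $g$ is a fixed regularizer.

\appendix

\section{Proof of Lemma \ref{lem:length}}\label{app:length}

\begin{proof}
By Assumption~\ref{ass} and \eqref{eq:basic}, there is $k_*\ge1$ such that
$\theta_k\ge0$ for $k\ge k_*$. Fix such a $k$, and put
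$\Delta_k:=x^{k+1}-x^k$ and $G:=g_{\gamma_{k-1}}\circ A+h$. The gradient of $G$
is $\delta_k$-Lipschitz on $\cS$. The projection inequality, the descent
lemma, and convexity of $f$ give, respectively,
\begin{align*}
\ip{\nabla G(x^k)-\theta_kK^*y^{k+1}}{\Delta_k}&\le-\delta_k\norm{\Delta_k}^2,\\
G(x^{k+1})&\le G(x^k)+\ip{\nabla G(x^k)}{\Delta_k}
+\frac{\delta_k}{2}\norm{\Delta_k}^2,\\
f(Kx^{k+1})&\ge f(Kx^k)+\ip{K^*y^{k+1}}{\Delta_k}.
\end{align*}
Since $G(x^k)=\theta_kf(Kx^k)$ and $\theta_k\ge0$, these imply
\[
G(x^{k+1})-\theta_kf(Kx^{k+1})\le-\frac{\delta_k}{2}\norm{\Delta_k}^2 .
\]
Now $\delta_k\ge\norm A^2/\gamma_{k-1}$. With
$c:=\norm A^2/(2\max_{\cS}f\circ K)>0$, we obtain
\begin{equation}\label{eq:descent}
F_{\gamma_{k-1}}(x^{k+1})\le\theta_k-c\,\frac{\norm{\Delta_k}^2}{\gamma_{k-1}} .
\end{equation}

Let $k_*\le a<b$ and $M:=\max_{a\le k\le b}F(x^k)$. If $x\in\cS$ and
$F(x)\le M$, then
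\[
\gamma\longmapsto\frac{F_\gamma(x)-M}{\gamma}
=\frac{F_\gamma(x)-F(x)}{\gamma}+\frac{F(x)-M}{\gamma}
\]
is nondecreasing. Indeed, the first term is a difference quotient of a convex
function of $\gamma$, and the second has a nonpositive numerator. Put
$E_k:=(\theta_k-M)/\gamma_{k-1}$. For $a\le k<b$, this monotonicity and
\eqref{eq:descent} yield
\[
E_{k+1}=\frac{F_{\gamma_k}(x^{k+1})-M}{\gamma_k}
\le\frac{F_{\gamma_{k-1}}(x^{k+1})-M}{\gamma_{k-1}}
\le E_k-c\,\frac{\norm{\Delta_k}^2}{\gamma_{k-1}^2}.
\]
By \eqref{eq:basic}, $E_a\le0$ and $E_b\ge-C-(M-F(x^b))/\gamma_{b-1}$. Summing
gives
\[
c\sum_{k=a}^{b-1}\frac{\norm{\Delta_k}^2}{\gamma_{k-1}^2}
\le C+\frac{M-F(x^b)}{\gamma_{b-1}} .
\]
The lemma follows from the Cauchy--Schwarz inequality.
\end{proof}

\section{Proof of Lemma \ref{lem:sweep}}\label{app:sweep}

\begin{proof}
Put $D:=\norm{q-p}$, $e:=(q-p)/D$, and $v:=8\chi D/\eps$. Let
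$\eta:=\eps/C_2$, where the constant $C_2$, found in Step~2, depends only on
$\kappa$.

\medskip\noindent
\textbf{Step 1: the sawtooth.}
By the density assumption, there are $M\ge1$ and
$0=s_0<s_1<\dots<s_M<s_{M+1}=D$ such that $s_{j+1}-s_j\le\eta/(4v)$ for all
$j$, and $p_j:=p+s_je\notin Z$ for $1\le j\le M$. Choose $\rho>0$ so that the
closed balls of radius $6\rho$ about $p_1,\dots,p_M$ are pairwise disjoint and
miss $Z\cup\{p,q\}$. Put $J_j:=(s_j+2\rho,s_j+3\rho)$.

There is a smooth compactly supported function $E:\R\to\R$ with
\[
|E|\le\eta,\qquad
E'=-v\ \text{ on }[0,D]\setminus(J_1\cup\dots\cup J_M).
\]
To construct it, add to $-vs$ a smooth nondecreasing function that starts at
zero, rises by $v(s_j-s_{j-1})$ inside each $J_j$, and is locally constant
elsewhere. The sum is bounded by $\eta/2$ in absolute value on $[0,D]$, and it
can be cut off just outside that interval. Let $G\ge1$ bound $|E'|$ and
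$|E''|$.

Let $\vartheta(r)$ be a positive multiple of $\exp(-1/(16\rho^2-r^2))$ for
$|r|<4\rho$ and zero otherwise, scaled so that $|\vartheta'|\le1$. Then
$\vartheta'<0$ on $(0,4\rho)$. We shall take
\begin{equation}\label{eq:ratchet}
\begin{aligned}
P(x)&:=\sum_{j=1}^M\beta_j\,\vartheta(\norm{x-p_j}),\\
u(x,\gamma)&:=\psi_{b,t}(\gamma)\,E(\ip{x-p}{e})+\kappa(t/\gamma)\,P(x),
\end{aligned}
\end{equation}
choosing first $t$, then the numbers $\beta_j>0$, and finally $b\in(0,t]$. The
function $P$ is smooth and nonnegative, and it vanishes near $Z$.

\medskip\noindent
\textbf{Step 2: the block estimates.}
Suppose that $t\le1$ and that $|P|$, $\norm{\nabla P}$, and
$\norm{\nabla^2P}$ are at most $t^2$. The function $u$ vanishes for
$\gamma\ge2t$. The first two derivatives of $\gamma\mapsto\kappa(t/\gamma)$ are
supported in $[t,2t]$ and bounded by $C/t$ and $C/t^2$. With $\nu=\nu_{b,t}$,
Lemma~\ref{lem:window} gives
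\begin{align*}
\norm{\nabla_xu}+\norm{\nabla^2_{xx}u}&\le CGt,&
|\partial_\gamma u|&\le C(\eta+t),\\
\norm{\partial_\gamma\nabla_xu}&\le CG,&
|\partial_\gamma^2u|&\le C(\eta+t)\nu,
\end{align*}
where $C\ge1$ depends only on $\kappa$. Fix $t>0$ so small that
\[
2t\le\mu_0,\qquad 3t^2\le\frac\eps2,\qquad Gt+t^2\le\rho,\qquad
CGt\le\eta,\qquad (CG)^2\le\frac{\eta^2}{9t}.
\]
In particular, $t\le\eta$. For $\gamma\le2t$, consider the matrix
\[
\nabla^2u+\diag\big(2\eta I_n,(2C+1)\eta\nu\big).
\]
Its upper left block is at least $\eta I_n$, and its lower right entry is at
least $\eta\nu$. Its off-diagonal column has squared norm at most
$\eta^2/(9t)\le\eta^2\nu$. The matrix is therefore positive semidefinite. The
same estimates bound $\norm{\nabla u}$ and $\gamma\norm{\nabla^2u}$ by a
constant multiple of $\eta$. Hence, for a suitable $C_2$ depending only on
$\kappa$, the function $u$ is a block of size $C_2\eta=\eps$ for every
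$b\in(0,t]$.

\medskip\noindent
\textbf{Step 3: the force along the segment.}
Put $\tau_1:=t$. For $j=1,\dots,M$, choose $\beta_j\in(0,\tau_jv/2]$ so small
that the $j$th summand of $P$ and its first two derivatives are bounded by
$t^2$. Then choose $\tau_{j+1}\in(0,\tau_j)$ with
\begin{equation}\label{eq:tau}
\tau_{j+1}(G+v)\le\beta_j\min_{[2\rho,3\rho]}|\vartheta'| .
\end{equation}
The summands have disjoint supports, so $P$ meets the requirement of Step~2.
Define
\[
\Phi(s,\gamma):=-\gamma E'(s)-\sum_{j=1}^M\beta_j\vartheta'(s-s_j).
\]
This function does not depend on $b$, and $|\Phi|\le Gt+t^2\le\rho$ for
$\gamma\le t$. By \eqref{eq:ratchet},
\begin{equation}\label{eq:line}
-\nabla_xu(p+se,\gamma)=\Phi(s,\gamma)\,e\qquad(b\le\gamma\le t).
\end{equation}
We claim that, for $1\le j\le M+1$,
\begin{equation}\label{eq:force}
\Phi(s,\tau_j)\ge\frac{\tau_jv}{2}
\qquad\text{if }s_{j-1}\le s\le\min\{s_j+\rho,D\}.
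\end{equation}
If $j\ge2$ and $s\in J_{j-1}$, only bump $j-1$ contributes to the sum, and
\eqref{eq:tau} gives $\Phi(s,\tau_j)\ge\tau_jv$. At every other point of the
stated interval, $-\tau_jE'(s)=\tau_jv$. There, bump $j-1$, if present,
contributes a nonnegative amount. Bump $j$, if present, contributes at least
$-\beta_j\ge-\tau_jv/2$. All other bumps vanish. This proves \eqref{eq:force}.

\medskip\noindent
\textbf{Step 4: the parameters $\mu_i$.}
We define scalar positions $r_i$, which will satisfy $\xi^i=p+r_ie$. Set
$r_1=r_2=0$ and $\mu_1:=t$. For $i\ge2$, use the rule
\begin{equation}\label{eq:rule}
\mu_i:=\tau_j\ \text{ if }r_i\in[s_{j-1},s_j),\qquad
r_{i+1}:=r_i+\alpha(\mu_i)\Phi(r_i,\mu_{i-1}),
\end{equation}
as long as it produces $r_{i+1}<D$. Inductively,
$0\le r_i-r_{i-1}\le\rho$, so $\mu_i\le\mu_{i-1}$ and \eqref{eq:force} applies
to $\Phi(r_i,\mu_{i-1})$. Since $\gamma/(2\chi)\le\alpha(\gamma)\le1$ for
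$\gamma\le1$,
\begin{equation}\label{eq:progress}
\frac{v\mu_i^2}{4\chi}\le r_{i+1}-r_i\le\rho\qquad(i\ge2).
\end{equation}

Put $\tau:=\tau_{M+1}$. Because $\mu_i\ge\tau$, there is a first index $I$ at
which \eqref{eq:rule} would produce a position at or beyond $D$. Then
$r_{I-1}\ge D-2\rho>s_M+4\rho$. Hence $\mu_{I-1}=\tau$, and
$\Phi(s,\gamma)=\gamma v$ for $s\in[r_I,D]$. It follows that
$0<D-r_I\le\alpha(\tau)\tau v$. By the intermediate value theorem, there is
$b\in(0,\tau]$ such that
\[
\alpha(b)\,\tau v+\alpha(b/2)\,bv=D-r_I .
\]
Set $\mu_I:=b$, $\mu_{I+1}:=b/2$, and $N:=I+1$. With these two values, the
position update in \eqref{eq:rule} gives $r_I<r_{I+1}<r_{N+1}=D$.

It remains to verify the three assertions. Assertion (ii) follows from
\eqref{eq:ratchet}, because $\mu_0\ge2t$ and $\mu_N=b/2$. In particular, the
first step in (iii) is zero. All later steps use the parameters
$\mu_1,\dots,\mu_{N-1}\in[b,t]$, so \eqref{eq:line} gives $\xi^i=p+r_ie$. This
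proves (iii). Finally, summing \eqref{eq:progress} over $2\le i<I$ gives
\[
\sum_{i=1}^N\mu_i^2\le3t^2+\frac{4\chi D}{v}\le\eps,
\]
which is (i).
\end{proof}

\end{document}
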